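\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\def\t{{\scriptscriptstyle\mathrm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Block selection without sparsity: A corrected correlation measure for blocks wider than the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block selection asks which covariate groups act on which response groups. Liang and Yang (2024) gave a consistency theorem for this problem when each block has $O(n^\xi)$ relevant covariates, $\xi<1/2$, the number of covariate groups is $O(n^{\xi/2})$, and the correlation between groups vanishes. We show that, for random designs, exact selection remains possible when the blocks are fully dense and polynomially wider than the sample size. The groups may be correlated, their covariance is unknown, and the errors may have any distribution independent of the covariates. Our selector corrects the marginal correlation by a polynomial in independent sample covariances. A matching lower bound determines the minimax signal strength when the number of relevant covariates is polynomially larger than $n$, up to a logarithm of the number of blocks, and up to constants when that number is polynomial in the block sparsity. For fixed correlation and signal strength, the largest admissible block width passes through the sequence $n^2,n^{4/3},n^{6/5},\dots$ as the signal weakens.
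\end{abstract}

\section{Introduction}

Many studies record both responses and covariates in natural groups. A covariate group often acts through many small effects, and it may have more members than there are observations. Two examples illustrate the difficulty.

\begin{itemize}
\item[] \textbf{Example 1. Polygenic traits}
\item[] Markers are grouped by chromosome, and traits by biological function. A chromosome can contribute substantially to a group of traits although none of its markers stands out.
\item[] \textbf{Example 2. Several data sources}
\item[] Expression, methylation and imaging measurements form large groups for the same subjects. These groups are correlated, so one of them may be associated with the responses only through another.
\end{itemize}

Such data are described by the block model of \citet{LY},
\begin{equation}\label{model}
Y_j=\sum_{k=1}^K X_kB_{kj}+E_j,\qquad j=1,\dots,J,
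\end{equation}
where $Y_j\in\R^{n\times q_j}$, $X_k\in\R^{n\times p_k}$ and $B_{kj}\in\R^{p_k\times q_j}$. The target is the indicator matrix $\Delta$, with entries $\Delta_{kj}=1\{B_{kj}\ne0\}$.

Their non-zero block selector (NBS) thresholds an adjusted $R^2$-type measure from the regression of $Y_j$ on $X_k$ alone. Their main result, Theorem 4, states that it recovers $\Delta$ with probability tending to one for a suitable threshold. The theorem assumes $p_k=O(n^\xi)$ with $\xi<1/2$, $K=O(n^{\xi/2})$, and vanishing correlation between groups. Wider blocks are admitted if they have only $O(n^\xi)$ relevant covariates and a screening step finds them. We ask how wide a dense block can be, and how the answer depends on the correlation.

\subsection{Related work}

Group support recovery has been studied for penalized least squares \citep{OWJ,LPTV}. \citet{BMNT} gave necessary and sufficient signal conditions in the Gaussian sequence model, and \citet{LLZY} did so for double sparse regression. The regression results require the relevant columns of the design to be linearly independent, so there can be at most $n$ of them.

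Some features of a dense regression can be learned from fewer observations. For a single group of $p$ isotropic covariates, a signal can be detected when $n\gg\sqrt p$ \citep{ITV}; \citet{ZC} test for such signals by U-statistics. \citet{BFZ} studied tests for one coefficient of a dense model when a row of the precision matrix is sparse. Recently, \citet{Lu} studied the minimax rate for a linear functional with no sparsity and unknown covariance, when $p/n$ is a constant greater than one.

The closest work in method is \citet{KV}. For an unknown well-conditioned covariance, they estimate the residual variance to accuracy $\epsilon$ from about $p^{1-1/\log(1/\epsilon)}$ observations, and give a lower bound of the same form. We take from them the idea of replacing the inverse covariance by a polynomial that has an unbiased estimator. This idea is also present in higher-order influence functions \citep{RLTV}. Those works concern a single functional. Here many blocks must be classified together, and each block is a dense nuisance parameter for the others.

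We also use three classical devices. Our polynomial is of Bernstein--Szeg\H{o} type \citep{Sz}. Choosing a model by pairwise tests goes back to Le Cam and Birg\'e; see \citet{Bi}. Building a lower bound from the dual of a polynomial approximation problem follows \citet{LNS} and \citet{CL}.

\subsection{Contributions and organization of the paper}

Let $p=\max_kp_k$, and let $s$ bound the number of non-zero blocks for each response group. Suppose that the design covariance has eigenvalues in $[1-\delta,1+\delta]$. Let $a$ be a lower bound on the norm of a non-zero block, relative to the scale of its response group.

First, we recover $\Delta$ whenever, for some fixed order $m\ge1$,
\begin{equation}\label{intro}
a\ \ge\ 2\eps_m+C\Big\{\Big(1+\frac{sp}{n}\Big)^{m-1}\frac{\sqrt{pL}+L}{n}\Big\}^{1/2}.
\end{equation}
Here $L$ is of order $\log(KJ)$, with $sL\le n$. The explicit number $\eps_m$ is of order $\delta^m$ for small $\delta$, and tends to zero with $m$ for every $\delta<1$. No sparsity within blocks is required, and the threshold is explicit.

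Second, we prove a lower bound for all selectors. When $sp\ge n^{1+\kappa}$ for a fixed $\kappa>0$, it shows that the best order in \eqref{intro} gives the minimax rate, up to a logarithm (Corollary~\ref{rate}). It also identifies the critical widths $p=n^{2m/(2m-1)}$ (Corollary~\ref{phase}). The main step is a prior on the design covariance whose posterior is nearly Gaussian, and which shrinks the visible signal by the factor $(n/sp)^{m/2}$. To our knowledge, this selection rate and these critical widths beyond $n^2$ are new.

Section 2 defines the measure and proves selection consistency. Section 3 treats many covariate groups and gives the lower bound. Section 4 concludes, and the Appendix contains the proofs.

\section{Model and Indicator}

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\langle A,A'\rangle=\tr(A^\t A')$. Let $X=(X_1,\dots,X_K)$, let $B_j$ stack $B_{1j},\dots,B_{Kj}$, and put $S_j=\{k:\Delta_{kj}=1\}$. A subscript $S$ denotes restriction to the covariate groups in $S$.

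\subsection{Block-selection model}

Let $1\le s\le K$, $0<\delta<1$, $\nu\ge1$ and $0<a\le1$. The choice $s=K$ imposes no sparsity of any kind.

\begin{assumption}\label{A1}
Each $S_j$ has at most $s$ elements. The rows $x$ of $X$ are independent and identically distributed, with mean zero and unknown covariance $\Gamma$, and $\E e^{u^\t x}\le e^{\nu^2u^\t\Gamma u/2}$ for all $u$. Whenever $|S|\le2s$, the eigenvalues of $\Gamma_S$ lie in $[1-\delta,1+\delta]$.
\end{assumption}

\begin{assumption}\label{A2}
The error matrix $E=(E_1,\dots,E_J)$ is independent of $X$.
\end{assumption}

Any known positive bounds on the eigenvalues take the above form after rescaling $X$. Define the scale of the $j$th response group and its estimate by
\[
\tau_j^2=\tr(B_j^\t\Gamma B_j)+\|E_j\|_F^2/n,\qquad \hat\tau_j^2=\|Y_j\|_F^2/n .
\]
Thus $\tau_j^2=\E(\hat\tau_j^2\mid E)$.

\begin{assumption}\label{A3}
Almost surely, $\|B_{kj}\|_F\ge a\tau_j$ whenever $\Delta_{kj}=1$.
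\end{assumption}

Up to a factor $1\pm\delta$, this says that each non-zero block carries at least a fraction $a^2$ of the variation in its response group.

\begin{rmk}
\citet{LY} treat $X$ as given. For dense wide blocks the design has to be random: if a fixed $X_1$ has rank $n$, it can reproduce the contribution of every other group, and $\Delta$ is not identifiable.
\end{rmk}

\subsection{Indicator optimization function}

A marginal measure has two defects. It degenerates when $X_k$ has rank $n$. It also confuses direct and indirect effects. For instance, take two standardized covariates with correlation $\delta$, and two responses with coefficients $(1,0)$ and $(1,-\delta)$. The second covariate is correlated with the first response, for which it is irrelevant. It is uncorrelated with the second response, for which it is relevant. No threshold classifies both blocks correctly.

We therefore apply an approximate inverse of $\Gamma$. Let $T_m$ be the Chebyshev polynomial of the first kind. Put $\rho=\delta/(1+\sqrt{1-\delta^2})$ and, for $m\ge1$,
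\[
\pi_m(\lambda)=\frac{2\rho^m}{1-\rho^2}\Big\{T_m\Big(\frac{1-\lambda}{\delta}\Big)-\rho\,T_{m-1}\Big(\frac{1-\lambda}{\delta}\Big)\Big\},
\qquad
\eps_m=\frac{2\rho^m\sqrt{1+\rho^2}}{1-\rho^2}.
\]
We also set $\pi_0=1$ and $\eps_0=1$.

\begin{prop}\label{poly}
Let $m\ge1$. Then $\pi_m(\lambda)=1-\sum_{i=0}^{m-1}c_i\lambda^{i+1}$ for some coefficients $c_i$, and
\[
|\pi_m(\lambda)|\le\eps_m\sqrt\lambda\quad\text{on }[1-\delta,1+\delta].
\]
There are points $\lambda_0<\dots<\lambda_m$ in this interval with $\pi_m(\lambda_l)=(-1)^l\eps_m\sqrt{\lambda_l}$. If $\eps_m\le1/2$, the $c_i$ are bounded by a constant depending only on $m$.
\end{prop}

Assume $n\ge2m$, and take $2m$ disjoint folds of $N=\lfloor n/(2m)\rfloor$ rows, numbered from zero. Let $X^{(i)}$ and $Y_j^{(i)}$ be the data in fold $i$, and put $\hat\Gamma_S^{(i)}=X_S^{(i)\t}X_S^{(i)}/N$. For a set $S$ of groups, define
\[
\hat B_j(S)=\sum_{i=0}^{m-1}c_i\,\hat\Gamma_S^{(i)}\cdots\hat\Gamma_S^{(1)}\,\frac{X_S^{(0)\t}Y_j^{(0)}}{N},
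\]
where the product is the identity for $i=0$. Construct $\hat B'_j(S)$ in the same way from the other $m$ folds. For $k\in S$, the corrected correlation measure is
\[
\bar R^2_{kj}(S)=\langle\hat B_{kj}(S),\hat B'_{kj}(S)\rangle/\hat\tau_j^2,
\]
with $0/0=0$. Neither factor estimates $B_{kj}$ accurately when $p_k\gg n$. Their errors, however, are independent given $E$, and so are nearly orthogonal.

With $S=\{1,\dots,K\}$, the indicator is estimated by
\begin{equation}\label{sel}
\hat\Delta_{kj}=\argmin_{z\in\{0,1\}}\big\{\gamma z+\bar R^2_{kj}(S)(1-z)\big\}=1\{\bar R^2_{kj}(S)>\gamma\},
\end{equation}
where ties are resolved in favor of zero. For fixed $m$ this takes $O(n\sum_kp_k\sum_jq_j)$ operations, since the sample covariances need not be formed.

\subsection{Performance of the indicator function estimator}

The stochastic error is governed by
\[
v_m(s,L)=\Big(1+\frac{sp}{n}\Big)^{m-1}\frac{\sqrt{pL}+L}{n}.
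\]

\begin{prop}\label{dev}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $\eps_m\le1/2$. Let $S\supseteq S_j$ with $|S|\le2s$, and put $\bar B=\{I-\pi_m(\Gamma_S)\}B_{Sj}$. Then
\[
\|\bar B-B_{Sj}\|_F\le\eps_m\tau_j.
\]
Let $A\subseteq S$, $r\ge\max(|A|,1)$, $L\ge2$ and $rL\le2n$, and write $v=v_m(s,L)$. Given $E$, with probability at least $1-e^{-rL}$,
\begin{equation}\label{dev1}
\Big|\sum_{k\in A}\langle\hat B_{kj}(S),\hat B'_{kj}(S)\rangle-\|\bar B_A\|_F^2\Big|
\le C\big(\|\bar B_A\|_F\,\tau_j\sqrt{rv}+\tau_j^2rv\big).
\end{equation}
Given $E$, with probability at least $1-e^{-L}$,
\begin{equation}\label{dev2}
|\hat\tau_j^2-\tau_j^2|\le C\tau_j^2\sqrt v .
\end{equation}
The constant $C$ depends only on $m$ and $\nu$.
\end{prop}

\begin{thm}\label{main}
There is $C_0=C_0(m,\nu)$ with the following property. Let Assumptions \ref{A1} and \ref{A2} hold with $s=K$. Let $0<\alpha<1$ and $L=\log(8KJ/\alpha)$, and suppose that
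\[
1\ge a\ge2\eps_m+C_0\sqrt{v_m(K,L)}.
\]
Then, with probability at least $1-\alpha$, the selector \eqref{sel} with $\gamma=a^2/4$ selects no zero block, and selects every non-zero block with $\|B_{kj}\|_F\ge a\tau_j$. In particular, under Assumption \ref{A3},
\[
\PP(\hat\Delta=\Delta)\ge1-\alpha .
\]
\end{thm}

\begin{rmk}
The proof is conditional on $E$. The errors need no moments and may be dependent across rows, columns and groups, and the $q_j$ are unrestricted. If the inequalities in Assumption \ref{A3} hold together only with probability $1-\alpha'$, the error probability is at most $\alpha+\alpha'$.
\end{rmk}

\begin{rmk}
The proof in \citet{LY} treats $\|X_kB_{kj}\|_F^2$ as being of exact order $n$ for a non-zero block, and $\|E_j\|_F^2$ as $O(n)$. This corresponds to $a\gtrsim K^{-1/2}$. For orthonormalized groups, their correlation assumption corresponds to $\delta=O(Kn^{-(1+\xi)/4})=o(K^{-1/2})$. The random-design counterpart of that setting is covered by $m=1$ when $\log J\le n^{3/4}$. If a screening step on separate rows retains all relevant covariates, our upper bounds apply with $p$ equal to the largest retained group size.
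\end{rmk}

\subsection{Determination of $\gamma$}

The threshold $\gamma=a^2/4$ involves neither $C_0$ nor the error distribution. The analyst chooses $a$ as the smallest relative block size of interest, and then takes the smallest $m$ for which $2\eps_m$ is below $a$ by a margin. Under the condition of Theorem \ref{main}, blocks weaker than $a$ do not cause false selections. Each further order multiplies $\eps_m$ by $\rho$ and $v_m$ by $1+sp/n$. We show next that this trade-off belongs to the problem itself.

\section{Selection under various situations}

\subsection{Many covariate groups}

When $s\ll K$, we replace $Kp$ by $sp$ by comparing candidate sets in pairs. For distinct sets $S,S'$ of at most $s$ groups, say that $S$ \emph{beats} $S'$ for response group $j$ if
\begin{equation}\label{beat}
\sum_{k\in S\setminus S'}\{\bar R_{kj}^2(S\cup S')-\gamma\}>\sum_{k\in S'\setminus S}\{\bar R_{kj}^2(S\cup S')-\gamma\}.
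\end{equation}
Go once through all sets of at most $s$ groups, replacing the current set whenever the next one beats it. Let $\hat S_j$ be the final set, and put $\tilde\Delta_{kj}=1\{k\in\hat S_j\}$. This uses at most $(K+1)^s$ comparisons for each $j$.

\begin{thm}\label{sparse}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $0<\alpha<1$, $L=\log(8KJ/\alpha)$ and $\gamma=a^2/4$. If $sL\le n$ and
\[
1\ge a\ge2\eps_m+C_0\sqrt{v_m(s,L)},
\]
then $\PP(\tilde\Delta=\Delta)\ge1-\alpha$.
\end{thm}

For example, fix any $s$, any $a>0$ and any $\delta<1$. Then selection is consistent when $p=O(n)$ and $\log(KJ)=o(n)$.

\subsection{A lower bound for all selectors}

From now on $p_k=p\ge2$ for every $k$, while $J$ and the $q_j$ are arbitrary. Let
\[
\mathcal E(a,s)=\inf_{\check\Delta}\sup\PP(\check\Delta\ne\Delta).
\]
The infimum is over all selectors, and the supremum is over all models satisfying Assumptions \ref{A1}--\ref{A3}.

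\begin{thm}\label{lower}
For each integer $m\ge0$ and each $0<\eta<1$ there are $c,C>0$, depending only on $m$ and $\eta$, with the following property. Suppose that $\delta\le1-\eta$, $2\le s\le K/2$, $n\ge C$ and $sp\ge Cn$. If
\begin{equation}\label{lowcond}
a^2(\eps_m^{-2}+s-1)\le1-\eta
\quad\text{and}\quad
a^2\le c\Big(\frac{sp}{n}\Big)^m\frac{\sqrt{p\log s}+\log s}{n},
\end{equation}
then $\mathcal E(a,s)\ge1/4$. This holds even if the design is Gaussian and all eigenvalues of the full matrix $\Gamma$ lie in $[1-\delta,1+\delta]$.
\end{thm}

\subsection{The minimax rate and the critical widths}

Let $a^*=\inf\{a\in(0,1]:\mathcal E(a,s)\le1/8\}$, with $\inf\emptyset=1$, and put
\[
\psi^2(L)=\min_{m\ge1}\Big\{\eps_m^2+\Big(\frac{sp}{n}\Big)^{m-1}\frac{\sqrt{pL}+L}{n}\Big\}.
\]

\begin{coro}\label{rate}
Fix $\kappa>0$ and $\delta_0<1$, and let $L=\log(64KJ)$. Suppose that $\delta\le\delta_0$, $2\le s\le K/2$, $sp\ge n^{1+\kappa}$ and $s\psi^2(L)\le1$. For all sufficiently large $n$,
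\[
c\,\psi(\log s)\le a^*\le C\,\psi(L),
\]
where the constants depend only on $\kappa$, $\delta_0$ and $\nu$. In particular, $a^*\asymp\psi(L)$ if $KJ$ is bounded by a fixed power of $s$.
\end{coro}

In general, the two bounds differ by a factor of order at most $\sqrt L$. Up to a constant, the condition $s\psi^2\le1$ says that $s$ blocks of strength $\psi$ fit into the variation of one response group. Corollary \ref{rate} is most informative when $\delta\to0$. For fixed $\delta$, the explicit constants in Theorems \ref{sparse} and \ref{lower} give more.

\begin{coro}\label{phase}
Fix $\delta$, $\nu$, $a$ and $m\ge1$, and impose no sparsity. Let $p=\lceil n^\xi\rceil$ with $\xi>0$ fixed, $K\ge4$ and $\log(KJ)=n^{o(1)}$.
\begin{enumerate}
\item[(i)] If $\xi<2m/(2m-1)$ and $a>2\eps_m$, then $\mathcal E(a,K)\to0$, and a polynomial-time selector achieves this.
\item[(ii)] If $\xi>2m/(2m-1)$ and $a<\eps_{m-1}(1+\eps_{m-1}^2)^{-1/2}$, then $\liminf\mathcal E(a,K)\ge1/4$.
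\end{enumerate}
\end{coro}

\begin{rmk}
When $a$ satisfies both conditions, the critical exponent is exactly $2m/(2m-1)$. For $\delta\le1/4$, such values of $a$ exist for every $m$. At $\delta=1/4$, for example, the critical width is $n^2$ for $a\in[0.53,0.70]$, $n^{4/3}$ for $a\in[0.07,0.25]$, and $n^{6/5}$ for $a\in[0.009,0.03]$. For every fixed $\delta<1$ and $a>0$, some exponent greater than one is attainable.
\end{rmk}

\section{Conclusion}

Exact block selection does not require sparsity within blocks or vanishing correlation between groups. For dense blocks, the exponent $1/2$ in the theorem of \citet{LY} can be replaced by an exponent between one and two, governed by the signal strength and the conditioning of the design.

Some questions remain. Our selectors use a known bound $\delta$, and the one in Section 3.1 is computationally expensive when $s$ grows. The logarithmic gap in Corollary \ref{rate} and the constant-factor gap between the signal levels in Corollary \ref{phase} are open. We do not claim optimal rates when $sp\le n^{1+o(1)}$.

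\appendix
\section*{Appendix: Proofs}

We write $\|\cdot\|_t$ for the $L^t$ norm of a random variable. The following facts are standard \citep[Chapters 2, 4 and 7]{Ver}.
\begin{enumerate}
\item[(F1)] A product of two sub-Gaussian variables is sub-exponential. An average of $N$ independent centered variables with sub-exponential norm at most one has absolute value at most $C(\sqrt{x/N}+x/N)$, with probability at least $1-2e^{-x}$.
\item[(F2)] The unit sphere of $\R^d$ has a $1/4$-net of size at most $9^d$. The norm of a vector, or of a symmetric matrix, is at most twice the largest absolute value of its linear, or quadratic, form on this net.
\item[(F3)] An $N\times d$ matrix with independent centered rows of sub-Gaussian norm at most one has operator norm at most $C\sqrt{N+d+x}$, with probability at least $1-2e^{-x}$. For independent standard normal entries, the bound can be taken as $\sqrt N+\sqrt d+\sqrt{2x}$.
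\end{enumerate}

\begin{proof}[Proof of Proposition \ref{poly}]
Since $1/\delta=(\rho+\rho^{-1})/2$, we have $T_i(1/\delta)=(\rho^i+\rho^{-i})/2$. This gives $\pi_m(0)=1$. For $\phi\in[0,\pi]$ put
\[
\lambda=1-\delta\cos\phi=|1-\rho e^{-\mathrm i\phi}|^2/(1+\rho^2).
\]
Then
\[
\pi_m(\lambda)=\frac{2\rho^m}{1-\rho^2}\operatorname{Re}\{e^{\mathrm im\phi}(1-\rho e^{-\mathrm i\phi})\}
=\eps_m\sqrt\lambda\,\cos\{m\phi+\arg(1-\rho e^{-\mathrm i\phi})\}.
\]
The phase is continuous and runs from $0$ to $m\pi$. Its first visits to $0,\pi,\dots,m\pi$ give the points $\lambda_l$.

As $\rho\le\delta$, the coefficients of $\pi_m$ are bounded by $C(m)/(1-\rho^2)$. Finally, $1/(1-\rho^2)$ is at most $4/3$ if $\rho\le1/2$, and at most $2^{m-1}\eps_m$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dev}]
Condition on $E$ and omit $S$ and $j$ from the notation. The number $D$ of covariates is at most $2sp$. By Proposition \ref{poly},
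\[
\|\pi_m(\Gamma)B\|_F^2\le\eps_m^2\tr(B^\t\Gamma B)\le\eps_m^2\tau^2,
\]
which is the first claim. The folds are independent and $S\supseteq S_j$, so $\E\hat B=\E\hat B'=\bar B$. Below, $2\le t\le2n$, and $F$ is a fixed matrix with $D$ columns, $\|F\|\le1$ and rank at most $d$.

\emph{Step 1: one fold.} For each fixed vector $w$,
\begin{equation}\label{fold}
\big\|\,|F(\hat\Gamma^{(i)}-\Gamma)w|\,\big\|_t\le C|\Gamma^{1/2}w|\sqrt{(d+t)/n}.
\end{equation}
If $d\le n$, apply (F1) on a net of the unit sphere of the range of $F$, and integrate the tail. The term of order $(d+t)/n$ is absorbed because $d+t\le3n$. If $d>n$, use
\[
|F\hat\Gamma^{(i)}w|\le\|X^{(i)}F^\t\|\,|X^{(i)}w|/N.
\]
By (F3), the two factors have $L^{2t}$ norms at most $C\sqrt{d+t}$ and $C\sqrt n\,|\Gamma^{1/2}w|$. Together with $|F\Gamma w|\le2|\Gamma^{1/2}w|$, this proves \eqref{fold}.

\emph{Step 2: products of folds.} Let $\beta_l$ and $e_l$ be the $l$th columns of $B$ and $E_j$. Put $\sigma_l^2=\beta_l^\t\Gamma\beta_l+|e_l|^2/n$, so that $\sum_l\sigma_l^2=\tau^2$. Define
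\[
w_0=\hat\Gamma^{(0)}\beta_l+X^{(0)\t}e_l^{(0)}/N,\qquad w_i=\hat\Gamma^{(i)}w_{i-1}.
\]
We show by induction that, for all $F$ and $0\le i<m$,
\begin{equation}\label{ind}
\big\|\,|F(w_i-\E w_i)|\,\big\|_t\le C\sigma_l(1+D/n)^{i/2}\sqrt{(d+t)/n}.
\end{equation}
The vector $X^{(0)\t}e_l^{(0)}/N$ is centered, with sub-Gaussian norm at most $C\sigma_l/\sqrt n$. So (F3) and \eqref{fold} give the case $i=0$.

Suppose that \eqref{ind} holds for $i-1$. Take $F=I$ and use $|\E w_{i-1}|=|\Gamma^i\beta_l|\le C\sigma_l$. This gives $\|\,|w_{i-1}|\,\|_t\le C\sigma_l(1+D/n)^{i/2}$. Now write
\[
F(w_i-\E w_i)=F(\hat\Gamma^{(i)}-\Gamma)w_{i-1}+F\Gamma(w_{i-1}-\E w_{i-1}).
\]
Bound the first term by \eqref{fold}, conditionally on $w_{i-1}$. Bound the second by the induction hypothesis for $F\Gamma/2$. This proves \eqref{ind}.

\emph{Step 3: the inner product.} Put $\Lambda=(1+sp/n)^{(m-1)/2}$, $Z=\hat B_A-\bar B_A$ and $Z'=\hat B'_A-\bar B_A$. Apply \eqref{ind} to each column with $d=rp$, and use Minkowski's inequality in $L^{t/2}$. This gives
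\[
\big\|\,\|Z\|_F\big\|_t\le C\tau\Lambda\sqrt{(rp+t)/n}.
\]
For a fixed matrix $W$ with columns $W_l$, the case $d=1$ gives
\[
\|\langle W,Z\rangle\|_t\le C\Lambda\sqrt{t/n}\sum_l|W_l|\sigma_l\le C\|W\|_F\,\tau\Lambda\sqrt{t/n}.
\]
The same bounds hold for $Z'$, which is independent of $Z$. Conditioning on $Z'$, we obtain
\[
\|\langle Z,Z'\rangle\|_t\le C\tau^2\Lambda^2\sqrt{t(rp+t)}/n.
\]
The difference in \eqref{dev1} equals $\langle\bar B_A,Z+Z'\rangle+\langle Z,Z'\rangle$. A variable exceeds $e$ times its $L^t$ norm with probability at most $e^{-t}$, so $t=rL$ gives \eqref{dev1}.

\emph{Step 4: the scale.} By (F1), $|X\beta_l|^2/n-\beta_l^\t\Gamma\beta_l$ has $L^t$ norm at most $C\sigma_l^2\sqrt{t/n}$. The sub-Gaussian variable $2e_l^\t X\beta_l/n$ satisfies the same bound. Sum over $l$ and take $t=L$ to obtain \eqref{dev2}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{sparse}]
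Condition on $E$. If $\tau_j=0$, then $B_j=0$ and $Y_j=0$, and both selectors are correct for this $j$. Otherwise, by scale invariance, take $\tau_j=1$. Write $v=v_m(s,L)$ and $g=a/2-\eps_m$. With $C_0\ge2$,
\[
\sqrt v\le C_0\sqrt v/2\le g\le a/2\le1/2 .
\]
In particular $\eps_m\le1/2$ and $L\le n$. For large $C_0$, \eqref{dev2} implies $\hat\tau_j>0$.

Let $S$, $A$ and $r$ be as in Proposition \ref{dev}, and suppose that \eqref{dev1} and \eqref{dev2} hold. Put
\[
x=\|\bar B_A\|_F,\qquad \mathcal D(A)=\hat\tau_j^2\sum_{k\in A}\{\bar R_{kj}^2(S)-\gamma\}.
\]
By \eqref{dev2}, $|\gamma\hat\tau_j^2-a^2/4|\le Ca\sqrt v$.

Suppose that every block in $A$ has norm at least $a$. Then $x\ge x_0:=(a/2+g)\sqrt{|A|}$. For $x\ge x_0\ge0$ and $b\ge0$, we have $x^2-bx\ge x_0^2-bx_0-b^2/4$. Use this in \eqref{dev1} with $b=C\sqrt{rv}$, noting that $x_0\le a\sqrt r$ and $\sqrt v\le a$. It follows that
\begin{equation}\label{plus}
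\mathcal D(A)\ge|A|ag-C'ra\sqrt v .
\end{equation}
If every block in $A$ is zero, then $x\le(a/2-g)\sqrt{|A|}$. Since $(a/2-g)^2\le a^2/4-ag/2$,
\begin{equation}\label{minus}
\mathcal D(A)\le-|A|ag/2+C'ra\sqrt v .
\end{equation}
The constant $C'$ does not depend on $C_0$. Take $C_0>8C'$, so that $g>4C'\sqrt v$.

For Theorem \ref{main}, use $S=\{1,\dots,K\}$, $A=\{k\}$ and $r=1$. The right side of \eqref{plus} is positive, and that of \eqref{minus} is negative. The required events fail with total probability at most $(KJ+J)e^{-L}\le\alpha$.

For Theorem \ref{sparse}, let $S'\ne S_j$ have at most $s$ elements, and let $r\le2s$ be the size of their symmetric difference. With $S=S_j\cup S'$, the two inequalities give
\[
\mathcal D(S_j\setminus S')-\mathcal D(S'\setminus S_j)\ge ra(g/2-2C'\sqrt v)>0 .
\]
Thus $S_j$ beats $S'$. At most $K^r$ sets are at distance $r$ from $S_j$. The events needed for all $S'$ and $j$ therefore fail with probability at most
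\[
Je^{-L}+2J\sum_{r\ge1}K^re^{-rL}\le\alpha/8+2\alpha/7<\alpha .
\]
Two sets cannot beat each other. Hence $S_j$ becomes the current set when it is reached, and is never replaced.
\end{proof}

The lower bound uses the following dual form of Proposition \ref{poly}.

\begin{lem}\label{dual}
Let $m\ge0$, and let $e$ be the last coordinate vector of $\R^{m+1}$. There are a symmetric matrix $\Phi$ with eigenvalues $\lambda_0,\dots,\lambda_m\in[1-\delta,1+\delta]$ and vectors $b(u)$, $u\in\R$, such that
\[
e^\t b(u)=1,\qquad b(u)^\t\Phi\,b(u)\le(1+2|u|)^{2m}\eps_m^{-2},
\]
and, for $|t|\le1/4$,
\begin{equation}\label{zero}
b(u)^\t(\Phi^{-1}+tI)^{-1}e=(t-u)^m\prod_{l=0}^m\frac{\lambda_l}{1+t\lambda_l}.
\end{equation}
\end{lem}

\begin{proof}
Take the points of Proposition \ref{poly}, or $\lambda_0=1$ if $m=0$. The Lagrange weights $w_l=\prod_{i\ne l}\lambda_i/(\lambda_i-\lambda_l)$ have signs $(-1)^l$. They satisfy $\sum_lw_lf(\lambda_l)=f(0)$ for each polynomial $f$ of degree at most $m$. The choice $f=\pi_m$ gives $\eps_m\sum_l|w_l|\sqrt{\lambda_l}=1$. Define
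\[
\Phi=\operatorname{diag}(\lambda_l),\qquad e_l=(\eps_m|w_l|\sqrt{\lambda_l})^{1/2},\qquad b_l(u)=(1+u\lambda_l)^mw_l/e_l .
\]
Then $|e|=1$, $e^\t b(u)=1$ and $b(0)^\t\Phi\,b(0)=\eps_m^{-2}$. The inequality follows from $\lambda_l\le2$.

The left side of \eqref{zero} is $\sum_lw_l(1+u\lambda_l)^m/(t+\lambda_l^{-1})$. Both sides are rational in $t$ and vanish at infinity. Both have at most simple poles, at $t=-1/\lambda_l$, with residues $w_l(1+u\lambda_l)^m$. So they are equal. An orthogonal change of basis makes $e$ the last coordinate vector.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to treat one scalar response $y$. Indeed, take $Y_1=y\mathbf 1^\t/\sqrt{q_1}$, and let the other response groups be independent noise. This preserves the block norms and $\tau_1$.

Let $\zeta>0$ be small, depending on $m$ and $\eta$. In Steps 1--4, the generic constant $C$ does not depend on $\zeta$. The constants in the theorem are chosen after $\zeta$.

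In each of the first $s-1$ groups, reserve one covariate and give it coefficient $a$. Let $\cN$ be the set of the remaining $d=(s-1)(p-1)\ge sp/4$ covariates of these groups. Take $K'=\max(3,\lceil\zeta s\rceil)\le s+1$ further groups, called targets, and $p'=\lceil\zeta p\rceil$ covariates in each. Let $\cT$ be the set of these $h=K'p'$ covariates. Since $h\le3\zeta sp+3$, the hypotheses allow us to assume
\[
h+1\le C\zeta d,\qquad n\le\zeta d .
\]
Let all covariates outside $\cN\cup\cT$ be independent standard normal variables. Their coefficients are known, being $a$ or zero. We subtract their contribution from $y$ and write $X=(X_\cN,X_\cT)$. Exactly one target will be non-zero, and we show that it cannot be identified.

\emph{Step 1: the prior on the covariance.} Take $\Phi$ from Lemma \ref{dual} and put $H=\Phi^{-1}-I$. Let $U=(U_0,\dots,U_h)$, where $U_\ell\in\R^{d\times m}$ and $\|U\|\le1$. For $m=0$, $U$ is empty and the steps below remain valid. For $x=(x_\cN,x_1,\dots,x_h)\in\R^{d+h}$, set $x_0=0$ and define a matrix $W$ by
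\[
W^\t x=(z_0,\dots,z_h),\qquad z_\ell=(U_\ell^\t x_\cN,\ x_\ell)\in\R^{m+1}.
\]
Then $\|W\|\le1$. Define $\Gamma_U$ by
\begin{equation}\label{prec}
\Gamma_U^{-1}=(I-WW^\t)+W(I\otimes\Phi^{-1})W^\t=I+W(I\otimes H)W^\t .
\end{equation}
The first expression shows that the eigenvalues of $\Gamma_U$ lie in $[1-\delta,1+\delta]$. It also gives, for each vector $w$,
\begin{equation}\label{var}
(Ww)^\t\Gamma_U(Ww)=\sup_x\{2w^\t W^\t x-x^\t\Gamma_U^{-1}x\}\le w^\t(I\otimes\Phi)w .
\end{equation}

Put $d'=(1+\zeta^{1/3})d$. Draw $U$ from the density proportional to
\[
e^{-d'\|U\|_F^2/2}\,(\det\Gamma_U)^{n/2}\,1\{\|U\|\le1\}.
\]
Given $U$, draw the rows of $X$ independently from $N(0,\Gamma_U)$. The determinant in the prior cancels the one in the likelihood. Let $X_{\cT,\ell}$ be the columns of $X_\cT$, with $X_{\cT,0}=0$, and put $Z_\ell=(X_\cN U_\ell,X_{\cT,\ell})$. The density of $U$ given $X$ is proportional to
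\begin{equation}\label{post}
1\{\|U\|\le1\}\prod_{\ell=0}^h\exp\Big[-\frac12\big\{d'\|U_\ell\|_F^2+\tr(Z_\ell HZ_\ell^\t)\big\}\Big].
\end{equation}
The prior is invariant under permutations of $U_1,\dots,U_h$. So the columns of $X_\cT$ are exchangeable under the marginal law of $X$.

\emph{Step 2: the Gram matrix.} Put
\[
G=X_\cN X_\cN^\t/d',\qquad \omega=\tr\{(\Gamma_U)_{\cN\cN}\}/d',\qquad \hat\omega=\tr(G)/n .
\]
By \eqref{prec}, $\Gamma_U-I$ has rank at most $(m+1)(h+1)$, and its norm is at most one. Hence $|\omega-1|\le C\zeta^{1/3}$ for every $U$.

Given $U$ and a unit vector $o$, the variable $d'o^\t Go$ is a sum of $d$ independent $\chi_1^2$ variables with weights at most two, and has mean $d'\omega$. By (F1)--(F3), with probability at least $1-C/n$,
\[
\|G-\omega I\|\le C\sqrt{n/d},\qquad \|X_\cT\|^2\le C\zeta d .
\]
A variance calculation gives $\E|\hat\omega-\omega|\le C/\sqrt{nd}$.

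Let $[\,\cdot\,]$ denote rounding to a grid of mesh $\sqrt{n/d}$. If the grid is shifted uniformly at random, then
\[
\PP([\hat\omega]\ne[\omega])\le\E|\hat\omega-\omega|\big/\sqrt{n/d}\le C/n.
\]
Fix a shift for which the bound $C/n$ holds. Let $\mathcal G$ be the event, depending only on $X$, that
\[
\|G-[\hat\omega]I\|\le C\sqrt{n/d},\qquad |[\hat\omega]-1|\le C\zeta^{1/3},\qquad \|X_\cT\|^2\le C\zeta d .
\]
Put $u=1/[\omega]-1$ and, on $\mathcal G$, $\hat u=1/[\hat\omega]-1$. Then $|u|\le C\zeta^{1/3}$ always, and
\begin{equation}\label{good}
\PP(\mathcal G,\ \hat u=u)\ge1-C/n .
\end{equation}

\emph{Step 3: the prior on the coefficients.} Independently of $(U,X)$, draw a uniform target $k$. Choose $\theta_\cT\in\R^h$, supported on the $p'$ coordinates of this target, as follows.
\begin{itemize}
\item[] Case I: $p\le C_1\log s$. Take the first coordinate vector of the target.
\item[] Case II: $p>C_1\log s$. Draw the $p'$ coordinates independently from $N(0,\varsigma^2/p')$, where $\varsigma=(1+\zeta/2)^{-1}$. If $|\theta_\cT|\notin[(1+\zeta)^{-1},1]$, use the vector of Case I instead.
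\end{itemize}
Choose $C_1=C_1(\zeta)$ so large that this replacement has probability at most $0.01$. Put $\theta_0=(1-|\theta_\cT|^2)^{1/2}$, $\theta=(\theta_0,\theta_\cT)$ and $a'=(1+\zeta)a$. The coefficient vector on $\cN\cup\cT$ is
\[
\beta=a'W\{\theta\otimes b(u)\},\qquad\text{so that}\qquad X\beta=a'\sum_{\ell=0}^h\theta_\ell Z_\ell\,b(u).
\]
Draw the error vector independently from $N(0,\sigma^2I)$ with $\sigma^2=\eta/4$. Replace it by zero if its squared norm exceeds $n\eta/2$, which has probability at most $2/n$.

By Lemma \ref{dual}, $\beta_\cT=a'\theta_\cT$. So the non-zero blocks are the first $s-1$ groups and target $k$, and each has norm at least $a$. By \eqref{var}, Lemma \ref{dual} and \eqref{lowcond}, for small $\zeta$,
\[
\tau_1^2\le(s-1)a^2+(1+C\zeta^{1/3})a^2\eps_m^{-2}+\eta/2\le1 .
\]
Every model drawn from the prior therefore satisfies Assumptions \ref{A1}--\ref{A3}.

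\emph{Step 4: the law of $y$ given $X$.} Fix $X\in\mathcal G$. Take a singular value decomposition
\[
X_\cN=\sum_{i=1}^n\sqrt{d'g_i}\,o_if_i^\t,
\]
where the $g_i$ are the eigenvalues of $G$, and put $t_i=1/g_i-1$. For small $\zeta$,
\[
|t_i|\le1/4,\qquad |t_i-\hat u|\le C\sqrt{n/d}.
\]
The eigenvalues of $\Phi_i=(\Phi^{-1}+t_iI)^{-1}$ lie in $[1/C,4]$.

Let $Q_X$ be the law obtained by removing the indicator from \eqref{post}. To describe it, let $\Pi$ project onto the orthogonal complement of $f_1,\dots,f_n$, and put
\[
z_{i\ell}=Z_\ell^\t o_i=\big(\sqrt{d'g_i}\,U_\ell^\t f_i,\ x_{i\ell}\big),\qquad x_{i\ell}=o_i^\t X_{\cT,\ell}.
\]
Up to a term not involving $U$, the expression in braces in \eqref{post} equals
\[
d'\|\Pi U_\ell\|_F^2+\sum_{i=1}^nz_{i\ell}^\t\Phi_i^{-1}z_{i\ell}.
\]
Thus $Q_X$ is a proper Gaussian law. Under it, the coordinates of $\Pi U$ in an orthonormal basis of the range of $\Pi$ are independent $N(0,1/d')$ variables. The $z_{i\ell}$ are independent, and $z_{i\ell}$ has the law $N(0,\Phi_i)$ conditioned on its last coordinate being $x_{i\ell}$. Hence
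\begin{equation}\label{cond}
\E_{Q_X}z_{i\ell}=x_{i\ell}\frac{\Phi_ie}{e^\t\Phi_ie},\qquad
\operatorname{Cov}_{Q_X}(z_{i\ell})=\Psi_i:=\Phi_i-\frac{\Phi_iee^\t\Phi_i}{e^\t\Phi_ie}.
\end{equation}

We check that removing the indicator changes little. By (F3), with $Q_X$-probability at least $1-C/n$,
\[
\|\Pi U\|\le(1+C\sqrt\zeta)(1+\zeta^{1/3})^{-1/2}.
\]
Consider the $n\times m(h+1)$ matrix with rows $f_i^\t U$. By \eqref{cond}, its mean consists of $m$ blocks, each equal to $d^{-1/2}$ times a bounded diagonal matrix times the matrix $(x_{i\ell})$. So its mean has norm at most $C\|X_\cT\|/\sqrt d\le C\sqrt\zeta$. Its centered rows are independent and Gaussian, with covariance at most $CI/d$. By (F3), the centered matrix has norm at most $C\sqrt\zeta$ with probability at least $1-C/n$. On these events,
\[
\|U\|\le(1+\zeta^{1/3})^{-1/2}+C\sqrt\zeta\le1
\]
for small $\zeta$. The total variation distance between \eqref{post} and $Q_X$ is therefore at most $C/n$.

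Now draw $U$ from $Q_X$, use $\hat u$ in place of $u$, and leave the Gaussian error unmodified. Since $\sum_\ell\theta_\ell^2=1$, \eqref{cond} gives
\begin{equation}\label{aux}
y\mid X,\theta\ \sim\ N(MX_\cT\theta_\cT,\ V),
\end{equation}
where
\[
M=a'\sum_i\frac{b(\hat u)^\t\Phi_ie}{e^\t\Phi_ie}\,o_io_i^\t,\qquad
V=\sigma^2I+a'^2\sum_i\{b(\hat u)^\t\Psi_i\,b(\hat u)\}\,o_io_i^\t .
\]
Both matrices depend only on $X$, and $V\succeq\sigma^2I$. By \eqref{zero},
\begin{equation}\label{small}
\|M\|\le\mu:=Ca(n/d)^{m/2}.
\end{equation}
Outside $\mathcal G$, set $M=0$ and $V=\sigma^2I$.

Define an auxiliary experiment as follows. Draw $k$ and $X$ as before, draw $\theta_\cT$ without the replacement in Case II, and draw $y$ from \eqref{aux}. By \eqref{good} and the bounds above, the laws of $(k,X,y)$ in the two experiments are within total variation distance $0.01+C/n\le0.05$.

\emph{Step 5: Fano's inequality.} Constants may now depend on $\zeta$. In the auxiliary experiment, $X$ is independent of $k$. By convexity, the mutual information $\mathcal I$ between $k$ and $(X,y)$ is at most the largest, over pairs of targets $k,k'$, of the expected Kullback--Leibler divergence between the two laws of $y$ given $X$. By \eqref{lowcond} and \eqref{small},
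\[
n\mu^2\le Cc\,(\sqrt{p\log s}+\log s).
\]

In Case I, the two laws are Gaussian with the same covariance $V$. Their means differ by $M$ times the difference of two columns of $X_\cT$. Hence $\mathcal I\le Cn\mu^2\le Cc\log s$.

In Case II, the law for target $k$ is $N(0,V+\varsigma^2MA_kM)$, where $A_k$ is the average of $X_{\cT,\ell}X_{\cT,\ell}^\t$ over the $p'$ coordinates of that target. The divergence between centered Gaussian laws with covariances $\Sigma,\Sigma'\succeq\sigma^2I$ is at most its symmetrized version,
\[
\tfrac12\tr\{(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\}\le\|\Sigma-\Sigma'\|_F^2/(2\sigma^4).
\]
Pair the coordinates of targets $k$ and $k'$. Then $A_k-A_{k'}$ is an average of $p'$ differences of rank-one matrices. Swapping one pair changes the sign of its difference and leaves the others unchanged. By exchangeability, distinct differences have expected inner product zero. Therefore
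\[
\E\|A_k-A_{k'}\|_F^2\le2\,\E|X_{\cT,1}|^4/p'\le Cn^2/p',
\]
and $\mathcal I\le Cn^2\mu^4/p\le Cc^2\log s$.

Since $\log s\le C\log K'$, a small $c$ gives $\mathcal I\le0.01\log K'$ in both cases. By Fano's inequality and $K'\ge3$, every estimator of $k$ errs in the auxiliary experiment with probability at least
\[
1-\frac{\mathcal I+\log2}{\log K'}\ge0.35 .
\]
In the original experiment it errs with probability at least $0.3$. The matrix $\Delta$ determines $k$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
We have $L/n\le\psi^2(L)\le1/s$, so $sL\le n$. An order $m$ attaining $\psi(L)$ satisfies $n^{\kappa(m-1)-1}\le1$, so $m\le1+1/\kappa$. Theorem \ref{sparse} with this order and $\alpha=1/8$ gives $a^*\le C\psi(L)$. If $C\psi(L)>1$, this bound is trivial.

For the lower bound, write $\psi=\psi(\log s)\le\psi(L)$. Let $m\ge0$ be the smallest integer such that
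\[
(sp/n)^m(\sqrt{p\log s}+\log s)/n\ge\psi^2/2.
\]
Then $m\le\lceil1/\kappa\rceil$. If $m\ge1$, minimality and the definition of $\psi$ give $\eps_m^2\ge\psi^2/2$. This also holds for $m=0$, since $\eps_0=1$. For $a=c'\psi$ we then have $a^2(\eps_m^{-2}+s-1)\le3c'^2$. So \eqref{lowcond} holds for small $c'$, with $\eta=\min(1/2,1-\delta_0)$. As $\mathcal E(a,s)$ is non-increasing in $a$, Theorem \ref{lower} gives $a^*\ge c'\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{phase}]
Assumptions \ref{A1} and \ref{A3} give
\[
(1-\delta)|S_j|a^2\tau_j^2\le\tr(B_j^\t\Gamma B_j)\le\tau_j^2.
\]
Thus $|S_j|\le s_0:=\min\{K,\lfloor1/((1-\delta)a^2)\rfloor\}$, which is bounded. With $\alpha=1/n$,
\[
v_m(s_0,L)=n^{(m-1)\max(\xi-1,0)+\xi/2-1+o(1)}.
\]
This tends to zero when $\xi<2m/(2m-1)$, so Theorem \ref{sparse} gives (i).

For (ii), apply Theorem \ref{lower} with $s=2$ and order $m-1$. Its models belong to the present class, because the full matrix $\Gamma$ satisfies the eigenvalue bounds. The condition on $a$ gives the first inequality in \eqref{lowcond} for a small fixed $\eta$. When $\xi>2m/(2m-1)$, both $p/n$ and the right side of the second inequality tend to infinity.
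\end{proof}

\end{document}
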